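# SPIKING SPARSE RECOVERY BELOW THE ℓ1 THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking networks for sparse recovery are usually judged by the optimization problem that their firing rates should solve. We analyze the spikes themselves, in the adaptive network of Zhang, Yu and Zheng without refractory period or potential clipping. The dictionary has independent uniformly random unit atoms. The signal is non-negative, with $k=o(N)$ non-zero entries distributed like a variable $X$ with a density. There are $M\sim 2ck\log(N/k)$ measurements, so that $\ell_1$ minimization needs $c\ge1$. For noiseless recovery to arbitrarily small relative error with $O(k)$ spikes, we prove three results.

1. If the density is non-increasing, the network with no leak and instantaneous synapses, read at a finite time, has the sharp threshold $c=1/3$.
2. For the same densities, a concave penalty $g$ with small weight makes recovery permanent. The threshold is $\mathbb E g'(X)^2$ whenever this number is at least an explicit constant, which equals $1/3$ for instantaneous synapses.
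3. For every density, the infimum of the thresholds over all admissible penalties and synaptic time constants is $\sup_{\xi>0}\xi^{-2}\mathbb E[X^2;X\le \xi]$.

The proofs reduce the random network to scalar equations. With instantaneous synapses and a small penalty, the neurons that fire by mistake act together as a leak on the others.

## 1. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^N$ with $k\ll N$ non-zero entries, given a stimulus $s=\Phi x+w\in\mathbb R^M$. For non-negative signals, the standard estimate minimizes

$$E(a)=\tfrac12\|s-\Phi a\|^2+\lambda\sum_{i=1}^N g(a_i),\qquad a\ge0. \tag{1}$$

The choice $g(a)=a$ gives the constrained LASSO, whose limit as $\lambda\to0$ is basis pursuit. With a random dictionary and $k=o(N)$, basis pursuit needs about $2k\log(N/k)$ measurements [1].

Networks of integrate-and-fire neurons approach these problems with little communication. Spiking sparse recovery (SSR) was built in hardware in [2] and analyzed in [3]. Related networks for basis pursuit appear in [4, 5]. Zhang, Yu and Zheng [6] introduced an adaptive version, A-SSR, whose rate-dependent leak represents a non-convex $g$; see also [7, 8]. In their experiments it recovers more signals than SSR, and the exponential penalty performs best.

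The theory in these works compares firing rates with solutions of an optimization problem. It does not determine how many measurements a network needs, or whether a non-convex network started from rest finds the signal. It also leaves open whether spiking can improve on the program being solved. Chou, Chung and Lu [5] ask for problems on which spiking networks outperform other algorithms.

This paper addresses these questions for random dictionaries with $k=o(N)$. When the amplitudes have a non-increasing density, the simplest network needs **one third of the measurements of basis pursuit** for approximate recovery at a finite time. The gain comes from the reset. The potentials play the role of the dual certificate of basis pursuit. That certificate equals $1$ on every active coordinate, whereas an active neuron sweeps the interval $[0,1]$ and has mean square $1/3$. Adaptation then has two effects: it can keep the network near the signal for all later time, and it can lower the threshold further.

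Several ingredients have precedents. Unequal amplitudes are known to help sequential decoders [9]. The constant $\kappa_*$ below is the noiseless threshold given by the state evolution of Bayesian message passing at sublinear sparsity [10]. Here it is approached by a network with a fixed penalty and no Onsager correction. The view of a spike as a step that reduces the residual comes from [11], and the view of thresholds as walls for the residual comes from [5]. Lemma 4 is related to the analysis of greedy encoders with independent codebook sections in [12]. In our setting the whole dictionary is reused at every instant.

## 2. Adaptive Spiking Sparse Recovery with Random Dictionaries

We describe the network, fix the assumptions and state the thresholds. We then derive the limit dynamic from which they follow.

### 2.1. The Dynamic of the Network

Let $\Phi=[\phi_1,\dots,\phi_N]$ have unit columns, and put $b=\Phi^Ts$ and $\Omega=\Phi^T\Phi-\mathrm{Id}$. Let $n_i(t)$ count the spikes of neuron $i$, with $n(0)=0$. The output is the firing rate $a(t)=n(t)/t$.

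The synaptic kernel is $\alpha(t)=e^{-t/\tau}/\tau$ for $t\ge 0$. Put $z=\alpha*n$, so that $\tau\dot z=n-z$. The case $\tau=0$ means $z=n$. The potential of [6] is

$$\nu_i(t)=I_i(t)-n_i(t)-\lambda t\,g'(a_i(t)),\qquad I(t)=tb-\Omega z(t). \tag{2}$$

We omit the refractory period and the lower clipping that [6] adds to this equation.

A neuron fires when $\nu_i\ge1$ and $\tau\dot\nu_i\ge0$. The second condition only resolves ties. Simultaneous spikes are processed one at a time, in any order, and the conditions are checked again after each. A *moment* is a time, together with a position in this processing if there is one. Suprema over $t$ include all moments. Write

$$\Theta(m,t)=1+\lambda t\,g'(m/t),\qquad \theta(t)=1+\lambda t,\qquad r(t)=ts-\Phi z(t).$$

Then $I_i=\langle\phi_i,r\rangle+z_i$, and a spike requires $I_i-n_i\ge\Theta(n_i,t)$.

### 2.2. Rules for the Penalty, Dictionary and Signal

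The following rules are assumed throughout.

1. The penalty $g$ is $C^2$ on $[0,\infty)$, with $g(0)=0$, $g'(0)=1$, $g'\ge0$ and $-\beta\le g''\le0$. Also $\lambda\ge0$ and $\lambda\beta<1$.
2. The atoms are independent and uniform on the unit sphere. We have $k\to\infty$, $N/k\to\infty$ and $M/(2k\log(N/k))\to c\in(0,\infty)$.
3. The signal $x\ge0$ and the noise $w$ are deterministic, with $\|w\|^2=\sigma^2k$. The support $S$ has size $k$. The empirical law of $(x_i)_{i\in S}$ converges, together with its second moment, to that of a variable $X>0$ with a density and $\mathbb EX^2<\infty$.

The parameters $g,\lambda,\tau,\sigma$ and all horizons $T$ are independent of $N$. Neurons outside $S$ are called *false*. We write $\operatorname{err}(a)=\|a-x\|^2/k$, and "w.h.p." means with probability tending to one.

### 2.3. Recovery Thresholds

**Theorem 1.** *Let $\lambda=\tau=0$.*

*(a) If $X$ has a non-increasing density on $(0,\infty)$ and $c>1/3+\sigma^2T^2$, then in probability*

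$$\operatorname{err}(a(T))\to \frac{\mathbb E\,(TX-\lfloor TX\rfloor)^2}{T^2}\le\frac1{3T^2}.$$

*(b) If $c<1/3$, there is $\epsilon_0>0$ such that, for every $T>0$, w.h.p. $\operatorname{err}(a(T))\ge\epsilon_0$.*

For adaptive networks we ask for more. We say that A-SSR *recovers permanently* if, for every $\epsilon>0$ and every sufficiently small $\lambda>0$, there is $T$ such that w.h.p.

$$\sup_{t\ge T}\operatorname{err}(a(t))\le\epsilon .$$

By Lemma 1 below, only $O(k)$ spikes occur before time $T$. Define

$$\kappa_g=\mathbb E\,g'(X)^2,\qquad \kappa_\tau=\big(3^{-1/2}+\tau\|X\|_{L^2}\big)^2 .$$

**Theorem 2.** *Let $\sigma=0$ and $\tau\ge0$.*

*(a) If $X$ has a non-increasing density on $(0,\infty)$ and $c>\max(\kappa_g,\kappa_\tau)$, then A-SSR recovers permanently.*

*(b) If $c<\kappa_g$, there is $\epsilon_0>0$ such that w.h.p., for every admissible $\lambda>0$, all critical points of (1) have error at least $\epsilon_0$, and $\limsup_{t\to\infty}\operatorname{err}(a(t))\ge\epsilon_0$. If $c<1$, such a lower bound also holds for all solutions of non-negative basis pursuit.*

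For non-increasing densities, $\kappa_g$ is therefore the sharp threshold whenever $\kappa_g\ge\kappa_\tau$. The next theorem gives the limit of what adaptation can achieve. Put

$$\kappa_*=\sup_{\xi>0}\frac{\mathbb E[X^2;X\le\xi]}{\xi^2},\qquad 
\bar\kappa_g=\sup_{\xi>0}\mathbb E\Big[\min\big\{X/\xi,\;g'((X-\xi)_+)\big\}^2\Big].$$

**Theorem 3.** *Let $\sigma=0$.*

*(a) If $c<\kappa_*$, there is $\epsilon_0>0$ such that, for all $g,\lambda,\tau,T$, w.h.p. $\operatorname{err}(a(t))\ge\epsilon_0$ for all $0<t\le T$.*

*(b) If $\tau=0$ and $c>\bar\kappa_g$, then A-SSR recovers permanently.*

*(c) If $g'(\infty)=0$ and $g_\gamma(a)=g(\gamma a)/\gamma$, then $\bar\kappa_{g_\gamma}\to\kappa_*$ as $\gamma\to\infty$.*

### 2.4. The Limit Dynamic

We start with an auxiliary scalar system. Let $L$ be continuous and non-decreasing, with $L(0)=0$. The *model neuron* of amplitude $\xi$ has a state $y(t,\xi)$ and a count $\hat n(t,\xi)$. Together with a function $h$, they start at zero and obey

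$$dy=\xi\,dt-y\,dL-d\hat n,\qquad dh=dt-h\,dL .$$

The count increases by one when $y$ reaches $\Theta(\hat n,t)$. For $\xi\ge0$ it follows that

$$0\le y\le\min\{\xi h,\Theta(\hat n,t)\}\le\theta,\qquad t\xi-\hat n=y+\int_0^t y\,dL. \tag{3}$$

Define

$$Q(t)=\mathbb E\,y(t,X)^2+\sigma^2h(t)^2+c\int_0^te^{2L(t')-2L(t)}\theta(t')\,dL(t'). \tag{4}$$

We call $L$ a *profile* on $[0,T]$ if it is Lipschitz, $Q\le c\theta^2$ everywhere, and $Q=c\theta^2$ holds $dL$-almost everywhere.

**Theorem 4.** *Let $\tau=0$ and $4\lambda\beta\theta(T)<1$. For every $\epsilon>0$, w.h.p. there is a profile $L$ such that, for all $t\le T$ and $p\in\{1,2\}$,*

$$\frac1k\sum_{i\in S}\big(n_i(t)-\hat n(t,x_i)\big)^2\le\epsilon,\qquad
\Big|\frac1k\sum_{j\notin S}n_j(t)^p-c\int_0^t\theta\,dL\Big|\le\epsilon .$$

We do not claim that the profile is unique. Our estimates hold for every profile.

The proof uses six lemmas, all valid for every $\tau\ge0$. Lemmas 1–3 give a priori bounds. Lemma 4 identifies the geometry of the atoms that fire. Lemmas 5 and 6 turn this geometry into scalar equations.

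**Lemma 1.** *Put $\rho=(t+\tau)s-\Phi n$. Just before a spike of neuron $i$,*

$$\langle\phi_i,\rho\rangle\ge1+\lambda(t+\tau)g'(a_i). \tag{5}$$

*Each spike lowers $\|\rho\|^2$ by at least $1$, and $\|n\|_1+\|\rho\|^2\le(t+\tau)^2\|s\|^2$.*

*Proof.* By (2),

$$\nu_i+\tau\dot\nu_i=\langle\phi_i,\rho\rangle-\lambda(t+\tau)g'(a_i)+\lambda\tau a_ig''(a_i).$$

The left side is at least $1$ at a spike, which gives (5). The spike changes $\|\rho\|^2$ by $1-2\langle\phi_i,\rho\rangle\le-1$. Hence $V=\|n\|_1+\|\rho\|^2$ does not increase at spikes. Between spikes, $\dot V\le2\|s\|\sqrt V$. Integrate from $V(0)=\tau^2\|s\|^2$. ∎

By rotation invariance we may take $w=x_0\phi_0$, where $x_0=\|w\|$ and $\phi_0$ is one more independent atom, with no neuron attached. Let $S_0=S\cup\{0\}$. Write $G_A$ for the Gram matrix of the atoms in $A$, and $\Pi_U$ for the orthogonal projection onto $U$.

**Lemma 2.** *For fixed $K$ and $P$, the following hold w.h.p., uniformly in the sets and vectors involved.*

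*(D1) If $|A|\le Kk$, then $\|G_A-\mathrm{Id}\|\le C_K(|A|/k)^{1/3}$ and $\|G_{S_0\cup A}-\mathrm{Id}\|\le C_K(|A|/k)^{1/3}+o(1)$.*

*(D2) For every unit vector $v$, more than $Kk$ atoms satisfy $\sqrt{ck}\,\langle\phi_j,v\rangle\ge1-o(1)$.*

*(D3) Let $A_1,\dots,A_P$ be disjoint sets of false neurons of total size $m\le Kk$. Let $U_p$ be any subspace of dimension at most two in the span of the atoms in $S_0\cup A_1\cup\dots\cup A_{p-1}$. Then*

$$ck\sum_p\sum_{j\in A_p}\|\Pi_{U_p}\phi_j\|^2\le m+o(k).$$

*(D4) Fix $\zeta\in(0,1)$ with $\kappa_g<c(1-\zeta)^2$, if there is one, and put $v_g=\sum_{i\in S}g'(x_i)\phi_i$. Then $\sum_{j\notin S_0}(\langle\phi_j,v_g\rangle-1+\zeta)_+^2=o(k)$.*

*Proof.* Write $\ell=\log(N/k)$, so that $M\sim2ck\ell$.

(D1) The singular values of a matrix of $m$ given atoms lie within $(C\sqrt m+q)/\sqrt M$ of $1$, except with probability $2e^{-q^2/C}$ [13, Theorem 5.58]. Take a union bound with $q^2=C'|A|\log(eN/|A|)$, adding $k$ to $q^2$ for the second claim. Then use $k/M\to0$ and $|A|\log(eN/|A|)/M\le C_K(|A|/k)^{2/3}$.

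(D2) Fix $\epsilon\in(0,1)$. Each half-space $\{\sqrt{ck}\langle\phi,v\rangle\ge1-\epsilon\}$ has probability $q=e^{-(1-\epsilon)^2\ell(1+o(1))}$. Thus $Nq\ge ke^{\epsilon\ell}$ for large $N$. By the relative Vapnik–Chervonenkis inequality [14], the probability that one of them contains fewer than $Nq/2$ atoms is at most

$$4\big(2eN/(M+1)\big)^{M+1}e^{-Nq/16}.$$

The prefactor is $e^{O(k\ell^2)}$, so this tends to zero. Let $\epsilon\to0$ slowly.

(D3) Write $\phi_j=\chi_j/\|\chi_j\|$ with $\chi_j$ standard Gaussian. Since $\log N=o(M)$, w.h.p. all $\|\chi_j\|^2$ equal $(1+o(1))M$.

Fix the sets. Let $W_p$ hold the coordinates of $(\chi_j)_{j\in A_p}$ along the Gram–Schmidt basis of the preceding span. By successive conditioning, the $W_p$ are independent standard Gaussian matrices, with both dimensions $O(k)$. Let $F^2$ be the sum over $p$ of the two largest squared singular values of $W_p$. It bounds $\sum_p\sum_j\|\Pi_{U_p}\chi_j\|^2$ for all choices of the $U_p$.

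The function $F$ is $1$-Lipschitz and has mean $O(\sqrt k)$. There are at most $(ePN/m)^m=e^{m\ell+O(k)}$ choices of sets of total size $m$. Gaussian concentration and a union bound give $F^2\le2m\ell+O(k\sqrt\ell)$ for all of them. Multiply by $ck/M\sim1/(2\ell)$.

(D4) We have $\|v_g\|^2=(\kappa_g+o(1))k$ w.h.p., and $v_g$ is independent of the false atoms. Given $v_g$, the probability that $\langle\phi_j,v_g\rangle>q$ is at most $e^{-Mq^2/(2\|v_g\|^2)}$. The conditional expectation of the sum is therefore $o(k)$. ∎

A diagonal argument gives events of probability tending to one along which Lemma 2 holds for every fixed $K$ and $P$. We fix any sequence of realizations in these events. **All remaining arguments are deterministic.**

Fix $T$. Let $J$ be the set of false neurons that fire by time $T$, and put $B=S\cup J$. By Lemma 1, $|B|\le Ck$. In this subsection, constants may depend on all fixed parameters, but not on the $\eta$ introduced next. Put

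$$u(t)=\frac{r(t)}{\sqrt{ck}\,\theta(t)}.$$

**Lemma 3.** *We have $\|n(T)\|^2\le Ck$ and $\sup_{t\le T}\|u(t)\|\le1+o(1)$. For fixed $\eta\in(0,1]$, the run splits into $O(1/\eta)$ stages, each of duration at most $\eta$ and with at most $\eta k$ spikes. If $\underline t$ is the start of the stage containing $t$, then*

$$\|z(t)-z(\underline t)\|^2\le C\eta k,\qquad \sum_{i\in B}\sup_t|I_i(t)-I_i(\underline t)|^2\le C\eta^{2/3}k. \tag{6}$$

*Proof.* Lemma 1 gives $\|n\|_1\le Ck$ and $\|\Phi n\|\le C\sqrt k$. Let $A=\{i:n_i(T)>R\}$, so that $|A|\le Ck/R$ and $\|n_{A^c}\|^2\le CRk$. For a large constant $R$, (D1) gives

$$\|n_A\|\le2\|\Phi n_A\|\le2\|\Phi n\|+C\|n_{A^c}\|\le C\sqrt k.$$

Neurons outside $B$ do not fire. They satisfy $\langle\phi_j,r\rangle\le\theta$, so (D2) bounds $\|u\|$. The only possible exceptions are moments between simultaneous spikes with $\tau=0$. There $r=\rho$, and its norm decreases by Lemma 1.

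Choose $D$ with $2^D\le\eta k<2^{D+1}$. Cut the run at multiples of $\eta$ in time, and just after $\|n\|^2$ reaches or passes a multiple of $2^D$. A spike belongs to the stage of the moment before it. Counts are monotone, so a later count $n'$ satisfies $\|n'-n\|^2\le\|n'\|^2-\|n\|^2$. This proves the first bound in (6) for $\tau=0$. For $\tau>0$, both bounds follow from $\|\dot z\|+\|\dot I_B\|\le C\sqrt k$ and Cauchy–Schwarz in time.

It remains to prove the second bound for $\tau=0$. We use dyadic chaining. For an integer $v$, let $n[v]$ be the first count vector with squared norm at least $v$. Separating the last spike gives $\|n[v']-n[v]\|^2\le4(v'-v)$ for $v<v'$. The same bound holds for the size of the support of this increment.

Let each $i\in B$ choose an integer $v_i\in[0,\|n(T)\|^2]$, and let $v_i^d$ be $v_i$ rounded down to a multiple of $2^d$. For $d<D$, group the neurons by the value of $v_i^d$. There are at most $Ck2^{-d}$ groups $B_q$, and each shares one increment $n[v_i^d]-n[v_i^{d+1}]$. By (D1) and Hölder's inequality,

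$$\sum_{i\in B}\big(\Omega(n[v_i^d]-n[v_i^{d+1}])\big)_i^2\le C2^d\sum_q\Big(\frac{|B_q|+2^d}k\Big)^{2/3}\le Ck\Big(\frac{2^d}k\Big)^{2/3}.$$

Summing the square roots over $d<D$ gives

$$\sum_{i\in B}\big(\Omega(n[v_i]-n[v_i^D])\big)_i^2\le C\eta^{2/3}k.$$

Moments in one stage have the same value of $v^D$, so we may apply this to both $t$ and $\underline t$. Finally, the term $tb$ in (2) contributes at most $C\eta^2k$. ∎

For $j\in J$, let $t_j$ be the moment just before its first spike, and put $u_j=u(t_j)$. Define

$$\psi_i=\phi_i\quad(i\in S_0),\qquad \psi_j=\phi_j-u_j/\sqrt{ck}\quad(j\in J).$$

Let $\Psi$ have these columns. The next lemma is the key step. Reaching the threshold uses up the whole allowance in (D3), so the false atoms have no other significant correlation with the past.

**Lemma 4.** *We have $\|\Psi^T\Psi-\mathrm{Id}\|=o(1)$ and $\sum_{j\in J}\big|1-\|u_j\|^2\big|=o(k)$.*

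*Proof.* Fix $\eta$. Let $J_p$ be the false neurons that first fire in stage $p$, and let $u^p$ be the value of $u$ at its start. This vector lies in the span $V_p$ of the atoms in $S_0\cup J_1\cup\dots\cup J_{p-1}$.

For $j\in J_p$ we have $I_j(t_j)\ge\theta(t_j)$ and $z_j(t_j)=0$. Hence

$$\sqrt{ck}\,\langle\phi_j,u^p\rangle\ge1-\epsilon_j,\qquad \epsilon_j=|I_j(t_j)-I_j(\underline{t_j})|.$$

By (6), $\sum_j\epsilon_j\le C\eta^{1/3}k$. Choose any unit vectors $v_p\in V_p$, and let $U_p=\operatorname{span}(u^p,v_p)$. Then

$$\langle\sqrt{ck}\,\phi_j-u^p,v_p\rangle^2\le ck\|\Pi_{U_p}\phi_j\|^2-2(1-\epsilon_j)+\|u^p\|^2.$$

Summing and applying (D3) gives, for large $N$,

$$\sum_p\sum_{j\in J_p}\Big[\langle\sqrt{ck}\,\phi_j-u^p,v_p\rangle^2+\big(1-\|u^p\|^2\big)\Big]\le C\eta^{1/3}k. \tag{7}$$

Since $1-\|u^p\|^2\ge-o(1)$, each of the two parts obeys such a bound separately. Also $\|u_j-u^p\|\le C\sqrt\eta$ by (6) and (D1). Letting $\eta\to0$ proves the second claim.

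Let $\tilde\Psi_p$ have columns $\phi_j-u^p/\sqrt{ck}$ for $j\in J_p$, and let $\tilde\Psi_0$ have the atoms in $S_0$ as columns. By (D1) and $|J_p|\le\eta k$, each block satisfies $\|\tilde\Psi_p^T\tilde\Psi_p-\mathrm{Id}\|\le C\eta^{1/3}$. The full matrix $\tilde\Psi$ has norm at most $C$.

Put $\delta_p=\|\Pi_{V_p}\tilde\Psi_p\|$. Optimizing the $v_p$ in (7) gives $\sum_p\delta_p^2\le C\eta^{1/3}$. All earlier blocks have their columns in $V_p$. For any coefficient vector $q=(q_p)$, therefore,

$$\Big|\sum_p\Big\langle\tilde\Psi_pq_p,\sum_{p'<p}\tilde\Psi_{p'}q_{p'}\Big\rangle\Big|\le C\|q\|\sum_p\delta_p\|q_p\|\le C\eta^{1/6}\|q\|^2.$$

Thus $\|\tilde\Psi^T\tilde\Psi-\mathrm{Id}\|\le C\eta^{1/6}$. Finally $\|\Psi-\tilde\Psi\|_F^2\le C\eta$, and $\eta$ is arbitrary. ∎

Put $Y_i(t)=\langle\psi_i,r(t)\rangle$ and $\omega_j=1/(ck\,\theta(t_j))$. Then

$$I_i=Y_i+z_i\quad(i\in S),\qquad I_j=Y_j+z_j+\theta(t)\langle u_j,u(t)\rangle\quad(j\in J). \tag{8}$$

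**Lemma 5.** *For $i\in B\cup\{0\}$, with $z_0=0$,*

$$Y_i(t)=tx_i-z_i(t)-\sum_{j\in J}\omega_jz_j(t)Y_i(t_j)+e_i(t), \tag{9}$$

*where $\bar e_i=\sup_t|e_i(t)|$ satisfies $\sum_i\bar e_i^2=o(k)$. Moreover, uniformly in $t\le T$,*

$$\|r(t)\|^2=\sum_iY_i(t)^2+o(k), \tag{10}$$

$$n_i(T)+\sup_t|Y_i(t)|\le C(1+x_i+\bar e_i)\qquad(i\in B). \tag{11}$$

*Proof.* In this proof, include $x_0$ as a coordinate of $x$. Substituting $\phi_j=\psi_j+\omega_jr(t_j)$ gives

$$r(t)=\Psi\big(tx-z(t)\big)-\sum_{j\in J}\omega_jz_j(t)r(t_j).$$

Only indices with $t_j<t$ contribute. By induction $r$ lies in the range of $\Psi$, so Lemma 4 gives (10). It also gives (9), with $e=(\Psi^T\Psi-\mathrm{Id})(tx-z)$ and $\sup_t\|e(t)\|^2=o(k)$.

We next move the supremum inside the sum. Equations (8) and (6) with $\eta=1$ give $\sum_{i\in B}\sup Y_i^2\le Ck$. Within a stage, the last term of (8) varies by at most $C\sqrt\eta$, and the sum in (9) varies by at most $C\sqrt\eta\sup|Y_i|$. Hence, by (6),

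$$\sum_{i\in B}\sup_t|e_i(t)-e_i(\underline t)|^2\le C\eta^{2/3}k.$$

There are $O(1/\eta)$ stage starts, so $\sum_i\bar e_i^2\le C\eta^{2/3}k+o(k)/\eta$. Let $\eta\to0$.

For (11), put $V_i(t)=\sup_{t'\le t}|Y_i+z_i|$. At its latest spike, neuron $i$ had input at least $n_i(t)$. So (8) gives $n_i(t)\le V_i(t)+C$ and $|Y_i(t)|\le2V_i(t)+C$. Insert this in (9). Since $\sum_j\omega_jn_j(T)\le C$, the discrete Gronwall inequality finishes the proof. ∎

We use two consequences repeatedly. By (11), any $o(k)$ neurons contribute only $o(k)$ to sums of $x_i^2$, $n_i^2$ or $Y_i^2$. By Gronwall's inequality, changing the forcing in (9) by at most $\delta$ changes its solution by at most $C\delta$.

**Lemma 6.** *Fix a continuous non-decreasing $L$ with $L(0)=0$. Suppose that up to some moment, for $i\in S$,*

$$I_i-n_i=\int_0^te^{L(t')-L(t)}\big(x_i\,dt'-dn_i(t')\big)+\epsilon_i(t),\qquad\sum_{i\in S}\sup_t\epsilon_i^2=o(k).$$

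*Then $\sum_{i\in S}(n_i(t)-\hat n(t,x_i))^2=o(k)$, uniformly up to that moment.*

*Proof.* A neuron with drive $f(t)$ and previous spike times $q_1,\dots,q_m$ fires when $f(t)-\sum_le^{L(q_l)-L(t)}$ reaches $\Theta(m,t)$. Moving previous spikes earlier can only increase this expression. By induction on $m$, a larger drive makes every spike earlier. In particular, $\hat n(t,\xi)$ is non-decreasing in $\xi$.

Take $i$ with $x_i\le R$ and $\sup|\epsilon_i|\le\delta\le1/2$. Its drive lies between the continuous functions $x_ih\pm\delta$. A spike needs drive at least $1$. So $h\ge1/(2R)$ whenever this neuron, or a model neuron of smaller amplitude, fires. A change of amplitude by $3R\delta$ then strictly outweighs the error, and the induction gives

$$\hat n(t,x_i-3R\delta)\le n_i(t)\le\hat n(t,x_i+3R\delta).$$

By (3), $\hat n(t,\cdot)$ has at most $(R+1)T$ jumps in $[0,R+1]$. Since $X$ has no atoms, the limiting fraction of amplitudes within $3R\delta$ of a jump tends to zero with $\delta$, uniformly in $t$. Control the exceptional neurons by (11), and let $\delta\to0$ and then $R\to\infty$. ∎

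Averages over $(x_i)_{i\in S}$ of the model quantities used below converge to their expectations, uniformly in $t\le T$. Indeed, as functions of $\xi$ they have uniformly bounded variation on bounded intervals and are $O(1+\xi^2)$.

*Proof of Theorem 4.* It suffices to find, within every subsequence, a further subsequence and a profile for which the errors tend to zero.

*Step 1: solving (9).* Define $e^{-L_N(t)}=\prod_{t_j<t}(1-\omega_j)$. A *repeat* is a spike of a false neuron other than its first. As long as there have been $o(k)$ repeats, we may replace $z_j(t)$ in the sum in (9) by $\mathbf 1\{t_j<t\}$, at a cost of $o(1)\sup|Y_i|$. Each first spike then multiplies the solution by $1-\omega_j$. Hence, for $i\in B$,

$$Y_i(t)=\int_0^te^{L_N(t')-L_N(t)}\big(x_i\,dt'-dn_i(t')\big)+O(\bar e_i)+o(1)(1+x_i). \tag{12}$$

The same formula holds for $i=0$ with error $o(\sqrt k)$.

*Step 2: repeats are negligible.* Choose $\epsilon_N\to0$ with $\epsilon_Nk\ge1+\sum_i\bar e_i^2$. Stop the run if the number of repeats reaches $\sqrt{\epsilon_N}\,k$. Suppose that before stopping, $l\in J$ is about to emit its second spike at moment $t$. By (8),

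$$Y_l(t)+\theta\langle u_l,u(t)\rangle\ge\Theta(1,t)\ge\theta-\lambda\beta. \tag{13}$$

Put $p_j=e^{L_N(t_j)-L_N(t)}$ and $J'=\{j:t_l<t_j<t\}$. By (12),

$$Y_l(t)=-p_l+O(\bar e_l)+o(1),\qquad \sum_{j\in J'}Y_j(t)^2=\sum_{j\in J'}p_j^2+o(k).$$

Telescoping the product and using $\omega_j\le1/(ck)$ gives

$$1-p_l^2\le\frac2{ck}\sum_{j\in J'}p_j^2+o(1).$$

The vector $u_l$ is a combination of columns of $\Psi$ outside $J'$. So Lemma 4 gives $\|\Psi_{J'}^Tu_l\|=o(1)$. Subtract $\Psi_{J'}\Psi_{J'}^Tu$ from $u$ and use $2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2$. This yields

$$\langle u_l,u\rangle\le1-\tfrac12\|\Psi_{J'}^Tu\|^2+o(1)\le1-\frac{1-p_l^2}{4\theta^2}+o(1).$$

Now (13) implies

$$\lambda\beta+C\bar e_l+o(1)\ge p_l+\frac{1-p_l^2}{4\theta}\ge\frac1{4\theta(T)}.$$

By hypothesis, $\bar e_l$ is thus bounded below by a positive constant. By (11), such neurons emit at most $C\epsilon_Nk$ spikes in total. So the run is never stopped, and (12) holds up to time $T$.

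*Step 3: compactness.* Suppose that $m$ false neurons first fire in a time interval of length $\delta$. Each spike lowers $\|r\|^2$ by at least $1$, while between spikes it grows at rate at most $Ck$. By Lemma 3, the later half of these neurons satisfy

$$\|r(t_j)\|^2\le ck\,\theta(t_j)^2+C\delta k+o(k)-m/2.$$

The second claim of Lemma 4 forces $m\le C\delta k+o(k)$, uniformly over intervals. Along a subsequence, $L_N$ therefore converges uniformly to a Lipschitz function $L$. The measure giving mass $1/k$ to each $t_j$ converges weakly to $c\theta\,dL$.

*Step 4: identification.* Replace $L_N$ by $L$ in (12) and apply Lemma 6. Together with Steps 2 and 3, this gives both approximations in the theorem.

Integration by parts in (12) gives $\sum_{i\in S}(Y_i-y(t,x_i))^2=o(k)$. The indices in $S$, $\{0\}$ and $J$ thus contribute the three terms of (4) to (10). So $\|r\|^2/k\to Q$ uniformly, and Lemma 3 gives $Q\le c\theta^2$.

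The function $Q$ has bounded variation, so it is continuous $dL$-almost everywhere. Passing to the limit in the second claim of Lemma 4 gives $\int(c\theta^2-Q)\,dL=0$. Hence $L$ is a profile. ∎

### 2.5. Proofs of the Thresholds

We need three more lemmas, again for all $\tau\ge0$. The first treats the regime in which false neurons are negligible. The other two control the network for infinite time.

**Lemma 7.** *Suppose that $X$ has a non-increasing density and that*

$$\sqrt{\kappa_\tau}+\lambda t\sqrt{\kappa_g}+2\lambda\beta\theta(t)<\sqrt{c\,\theta(t)^2-\sigma^2t^2}\qquad(0\le t\le T). \tag{14}$$

*Let $\hat n$ be the model count for $L=0$. Then $|J|=o(k)$ and*

$$\sum_{i\in S}\big(n_i(T)-\hat n(T,x_i)\big)^2+\sum_{j\notin S}n_j(T)^2=o(k).$$

*Proof.* For $L=0$ we have $y=t\xi-\hat n$. The levels $(m+1)/t+\lambda g'(m/t)$, $m\ge0$, increase in $m$ and decrease in $t$. So $\hat n(t,\xi)$ is the number of levels not exceeding $\xi$.

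Fix $t$. On each interval of $\xi$ where $\hat n$ is constant, $\hat\nu=y-\lambda tg'(\hat n/t)$ increases linearly to $1$, from a value at most $\lambda\beta$. The density is non-increasing, so $\hat\nu(t,X)$ is stochastically at most $\lambda\beta+U$, with $U$ uniform on $[0,1]$. Also $\lambda tg'(\hat n/t)\le\lambda tg'(\xi)+\lambda\beta\theta$. Therefore

$$\|y(t,X)\|_{L^2}\le3^{-1/2}+\lambda t\sqrt{\kappa_g}+2\lambda\beta\theta. \tag{15}$$

Since $0\le t\xi-\alpha*\hat n\le\tau\xi+\alpha*y$, the left side of (14) bounds $\|tX-\alpha*\hat n\|_{L^2}$.

Choose $\epsilon_N\to0$ with $\epsilon_Nk\ge1+\sum_j|1-\|u_j\|^2|$. Stop the run if $\sqrt{\epsilon_N}\,k$ false neurons have fired. Until then, (11) gives $\sum_j\omega_jz_j=o(1)$. So Lemma 6 applies with $L=0$, and (9) and (10) give

$$\|r(t)\|^2/k=\mathbb E(tX-\alpha*\hat n)^2+\sigma^2t^2+o(1).$$

By (14), $\|u\|$ stays bounded away from $1$. Hence at most $C\epsilon_Nk$ false neurons fire, and the run is never stopped. Lemma 6 and (11) give the conclusion. ∎

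**Lemma 8.** *Put $\bar a=n/(t+\tau)$, and let $T\ge1$. Suppose that $\|s\|^2\le R$, and that $\|a\|_1+\|a\|^2\le R$ on $[T,T']$. Then*

$$E(\bar a(T'))+\int_T^{T'}\frac{\langle n,\mathbf 1-\nu\rangle}{(t+\tau)^3}\,dt\le E(\bar a(T))+\frac{C_\tau R}T,$$

*where $C_\tau$ depends only on $\tau$. The integrand is non-negative almost everywhere.*

*Proof.* Write $\bar t=t+\tau$. At a spike of neuron $i$, concavity and (5) give

$$\bar t^{\,2}\Delta E\le\tfrac12-\langle\phi_i,\rho\rangle+\lambda\bar t\,g'(n_i/\bar t)\le\lambda\bar t\,\big(g'(n_i/\bar t)-g'(n_i/t)\big)\le\tau n_i/t.$$

Between spikes, $\bar t^{\,3}\dot E=\langle n,\Phi^T\rho-\lambda\bar tg'(\bar a)\rangle$. Using $\bar tg'(\bar a)\ge tg'(a)$ and (2), we obtain

$$\bar t^{\,3}\dot E+\langle n,\mathbf 1-\nu\rangle\le\|n\|_1+\tau\langle\Phi n,s\rangle+\tau\langle n,\dot z\rangle-\tau\langle\Phi n,\Phi\dot z\rangle.$$

Consider the part of $[T,T']$ in a dyadic interval $[q,2q]$. There $\|n\|_1\le2qR$ and $\|n\|^2\le4q^2R$, and Lemma 1 gives $\|\Phi n\|\le2\bar t\sqrt R$. Both the sum of $n_i$ over spikes and $\int\langle n,dz\rangle$ are at most $4q^2R$. So the spikes and the first three terms add $O(R/q)$ to $E$. These bounds sum to $O(R/T)$.

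For the last term, $\langle\Phi n,\Phi\dot z\rangle\ge\frac12\frac d{dt}\|\Phi z\|^2$. Integration by parts bounds its contribution by $\tau\|\Phi z(T)\|^2/(2T^3)=O(R/T)$. ∎

The next lemma uses a local growth bound of the kind known for weakly convex penalties [15].

**Lemma 9.** *Let $\sigma=0$ and $c>\kappa_g$. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $0<\lambda\le\delta$, $\lambda T\ge1/\delta$, and $d=\bar a(T)-x$ satisfies*

$$\|d\|_1+\|\Phi d\|^2/\lambda\le\delta k, \tag{16}$$

*then $\sup_{t\ge T}\operatorname{err}(a(t))\le\epsilon$ for large $N$.*

*Proof.* Constants here do not depend on $\lambda$ or $T$. For any $d$ with $x+d\ge0$, put

$$D(d)=\|\Phi d\|/\sqrt k+\|d_{S^c}\|_1/k.$$

As in [16], sort $d_{S^c}$ into blocks of size $\lfloor\eta_0k\rfloor$ by decreasing magnitude. The norms of the blocks after the first sum to at most $C\|d_{S^c}\|_1/\sqrt{\eta_0k}$. For a small constant $\eta_0$, (D1) makes $\Phi$ a near-isometry on $S$ together with any one block. Hence $\|d\|\le C\sqrt k\,D$.

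By (D1) and (D4),

$$\langle v_g,\Phi d\rangle\le\langle g'(x_S),d_S\rangle+(1-\zeta)\|d_{S^c}\|_1+o(\sqrt k)\|d\|.$$

Since $g''\ge-\beta$ and $\|v_g\|\le2\sqrt k$, it follows that

$$\sum_i\big(g(x_i+d_i)-g(x_i)\big)\ge\zeta\|d_{S^c}\|_1-2\sqrt k\,\|\Phi d\|-CkD^2-o(k)D.$$

Add the quadratic term of (1), and use $q^2/(2\lambda)-3q\ge-5\lambda$. This gives

$$\frac{E(x+d)-E(x)}{\lambda k}\ge\zeta D-CD^2-5\lambda-o(1)D. \tag{17}$$

Fix a small $D_0>0$, and then a much smaller $\delta$. The right side of (17) is at least $\zeta D_0/2$ when $D_0\le D\le2D_0$. At time $T$, (16) gives $D\le2\delta$, and the left side of (17) is at most $\delta$.

Suppose that $D(\bar a-x)$ later reaches $D_0$. A spike changes $D$ by $o(1)$, so $D\le2D_0$ at the first such moment. Up to that moment, Lemma 8 applies with $R=Ck$. It bounds the left side of (17) by $\delta+C/(\lambda T)\le C\delta$, which is a contradiction.

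Thus $\|\bar a-x\|\le CD_0\sqrt k$ for all $t\ge T$. Finally $\|a-\bar a\|=(\tau/t)\|\bar a\|\le C\delta\sqrt k$. ∎

*Proof of Theorem 1.* For (a), apply Lemma 7 with $\hat n(t,\xi)=\lfloor t\xi\rfloor$. The inequality follows from (15).

For (b), take any profile. Before each spike, the model state climbs from $0$ to $1$ at speed at most $\xi$. Hence $\int_0^Ty^2\,dt\ge\hat n(T,\xi)/(3\xi)$. Since $\mathbb Ey^2\le c$,

$$\mathbb E\,\frac{\hat n(T,X)}{TX}\le3c<1.$$

The ratio inside the expectation lies in $[0,1]$. Choose $\xi_0>0$ with $\mathbb P(X\le\xi_0)=(1-3c)/2$. Then $\mathbb E|X-\hat n/T|\ge\xi_0(1-3c)/2$, for every $T$ and every profile. Apply Theorem 4. ∎

*Proof of Theorem 2.* For (a), condition (14) holds for all $t$ once $\lambda$ is small. Take $\delta$ from Lemma 9 and put $T=1/(\lambda\delta)$. By Lemma 7 and $0\le y\le\theta$, the vector $d=\bar a(T)-x$ has at most $2k$ non-zero entries and satisfies $\|d\|\le C\lambda\sqrt k$. Here $C$ does not depend on $\lambda$. By (D1), condition (16) holds for small $\lambda$, and Lemma 9 applies.

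For (b), let $a^*$ be a critical point of (1), and put $v=(s-\Phi a^*)/\lambda$. Then $\Phi^Tv\le\mathbf 1$, and $\langle\phi_i,v\rangle=g'(a_i^*)$ whenever $a_i^*>0$. For basis pursuit, linear programming duality supplies such a $v$ with $g'\equiv1$. By (D1) and (D2),

$$\sum_{i\in S,\ a_i^*>0}g'(a_i^*)^2\le(1+o(1))\|v\|^2\le(c+o(1))k.$$

If $\operatorname{err}(a^*)\le\epsilon$, the fraction of $i\in S$ with $a_i^*=0$ is at most $\mathbb P(X\le\epsilon^{1/4})+\sqrt\epsilon+o(1)$. Since $g'$ is bounded and Lipschitz, the left side divided by $k$ is then arbitrarily close to $\kappa_g$ for small $\epsilon$. This contradicts $c<\kappa_g$. So $\operatorname{err}(a^*)\ge\epsilon_0$ for some $\epsilon_0>0$ independent of $\lambda$.

It remains to show, at fixed $N$, that bounded rates have a critical limit point. Put

$$f(t)=\langle n,\mathbf 1-\nu\rangle/t^2+\|n-z\|_1/t.$$

Lemma 8, the identity $n-z=\tau\dot z$ and the bound $z=O(t)$ give $\int^\infty f(t)\,dt/t<\infty$. So $f\to0$ and $a\to a^*$ along some sequence of times without spikes. Along it, $\nu/t\to-\nabla E(a^*)$. Hence $\nabla E(a^*)\ge0$ and $\langle a^*,\nabla E(a^*)\rangle=0$, as required. ∎

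*Proof of Theorem 3.* (a) Choose $\xi>0$ and $\zeta\in(0,1)$ with $(1-\zeta)^2\,\mathbb E[X^2;X\le\xi]>c\xi^2$. Let $A=\{i\in S:x_i\le\xi\}$, and define $h_N$ by

$$h_N(t)=t-\sum_j\omega_jz_j(t)h_N(t_j).$$

By (9), a neuron $i\in A$ satisfies $Y_i=x_ih_N+O(\bar e_i)$ until its first spike. As long as $\xi|h_N|<(1-\zeta)\theta$, this spike requires $C\bar e_i\ge\zeta$. Only $o(k)$ neurons meet that requirement.

If there were a first moment with $\xi|h_N|\ge(1-\zeta)\theta$, then (10) would give

$$\|r\|^2/k\ge(1-\zeta)^2\theta^2\xi^{-2}\,\mathbb E[X^2;X\le\xi]-o(1).$$

This contradicts Lemma 3. So only $o(k)$ neurons of $A$ fire by time $T$, and the error is at least $\mathbb E[X^2;X\le\xi]-o(1)$.

(b) Letting $\xi\to0$ shows that $\bar\kappa_g\ge\kappa_g$, so Lemma 9 is available. Take any profile and put $H=h/\theta$. The last term of (4) is at most $c\theta/2$. By (3), $Q=c\theta^2$ therefore implies $H\ge H_0:=\sqrt{c/(2\mathbb EX^2)}$. Since $\int_0^th\,dL\le t$, we get $\int_0^t\theta\,dL\le t/H_0$.

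Fix $\zeta>0$ with $\sqrt{\bar\kappa_g}+\zeta\|X\|_{L^2}<\sqrt c$. We claim that for every integer $m\ge0$ there is $q_m\ge1$ such that, for all small $\lambda$,

$$H(t)\ge m\zeta\qquad\text{whenever }\lambda t\ge q_m.$$

Here $q_m$ does not depend on $\lambda$. Neither $q_m$ nor the smallness required of $\lambda$ depends on the horizon or the profile.

The case $m=0$ is trivial. Assume the claim for $m$. If $m\ge1$, put $\xi_m=1/(m\zeta)$. Then

$$\frac1t\int_0^t\theta\,dL\le\xi_m+\frac{q_m}{H_0\lambda t}. \tag{18}$$

For $\lambda t\ge1$, (3) gives

$$\frac{\hat n(t,X)}t\ge X-\xi_m-\frac{q_m}{H_0\lambda t}-2\lambda.$$

At such a time, suppose that $H\le(m+1)\zeta$. Both upper bounds on $y$ in (3) then yield

$$\frac{\sqrt Q}\theta\le\sqrt{\bar\kappa_g}+\zeta\|X\|_{L^2}+\frac{1+\beta q_m/H_0}{\lambda t}+2\beta\lambda+\sqrt{\frac c{2\lambda t}}.$$

For $m=0$, this estimate follows from $y\le Xh$ alone.

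The right side is below $\sqrt c$ when $\lambda$ is small and $\lambda t\ge q'$, for a large constant $q'$. At almost all such times with $H\le(m+1)\zeta$, we thus have $\dot L=0$ and

$$\dot H=\frac{1-\lambda H}\theta\ge\frac1{4\lambda t}.$$

For small $\lambda$, $H$ therefore reaches $(m+1)\zeta$ by time $2q'/\lambda$ and cannot fall below it again. This proves the claim with $q_{m+1}=2q'$.

Now let $T=q/\lambda$ with $q\ge1$ fixed. For small $\lambda$ we have $4\lambda\beta(1+q)<1$, so Theorem 4 applies. With (3) and Lemma 3, it gives for $d=a(T)-x$

$$\frac{\|d\|_1}k\le2\lambda+\frac{1+c}T\int_0^T\theta\,dL+o(1),\qquad \frac{\|\Phi d\|^2}{\lambda k}\le4c\lambda+o(1).$$

Choose $m$ large, then $q$ large, then $\lambda$ small. By (18), all hypotheses of Lemma 9 hold.

(c) For any $\delta>0$, split the expectation at $X=\xi$ and at $X=\xi+\delta$. This gives

$$\kappa_*\le\bar\kappa_{g_\gamma}\le\kappa_*+\sup_{\xi}\mathbb P(\xi<X\le\xi+\delta)+g'(\gamma\delta)^2.$$

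Let $\gamma\to\infty$ and then $\delta\to0$. ∎

## 3. Numerical Values

The values below are evaluations of the theorems, and no simulation is involved.

Let $X$ be uniform on $[0,1]$, with $\sigma=0$ and $0\le\tau\le1/8$. Then $\kappa_\tau\le27/64<0.422$. Theorem 2 is sharp for SSR and for all three penalties tested in [6].

| Penalty $g(a)$ | Threshold $c$ for permanent recovery |
|---|---|
| $a$ (SSR) | $1$ |
| $\arctan a$ | $1/4+\pi/8\approx0.643$ |
| $\log(1+a)$ | $1/2$ |
| $1-e^{-a}$ | $(1-e^{-2})/2\approx0.432$ |

The exponential penalty comes first, as it does in the experiments of [6].

The range $\kappa_\tau<c<1$ shows what adaptation contributes. For fixed $T$ and small $\lambda>0$, Lemma 7 shows that plain SSR has error $O(T^{-2})$ at time $T$. By Theorem 2(b), it cannot keep this accuracy when $T$ is large. SSR thus passes close to the signal and later leaves it, whereas a penalty with $\kappa_g<c$ holds the network there.

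For uniform amplitudes $\kappa_*=1/3$, so no adaptation improves on the finite-time threshold of Theorem 1. For exponential amplitudes $\kappa_*\approx0.17$. If $\log X$ is uniform on $[0,A]$, then $\kappa_*\le1/(2A)$. The saving of A-SSR over basis pursuit is therefore unbounded across amplitude laws.

With noise, a non-increasing density and $c>1/3$, one can read the network of Theorem 1 just before time $\sqrt{c-1/3}/\sigma$. The resulting error bound is arbitrarily close to $\sigma^2/(3c-1)$.

## 4. Conclusion

For random dictionaries and $k=o(N)$, spiking sparse recovery reduces to scalar equations with explicit measurement thresholds. With instantaneous synapses and a non-increasing amplitude density, the reset alone saves a factor of three over basis pursuit for approximate recovery at a finite time. Suitable non-convex adaptation makes recovery permanent and brings the threshold arbitrarily close to $\kappa_*$. No network of the form (2) with fixed parameters improves on this value in bounded time. Linear sparsity, clipped potentials, refractory periods and the exact threshold of a fixed penalty with $\kappa_g<\kappa_\tau$ remain open.
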